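# A Short Proof of Asymptotic Normality for Partitioned Cross-Validation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of Marron's (1987) central limit theorem for the partitioned cross-validation bandwidth. The setting is his: the kernel is a symmetric, compactly supported $C^2$ density, the underlying density has an integrable, uniformly continuous second derivative, and the subsample size tends to infinity. The number of subsamples is otherwise arbitrary, and the score is minimized over all positive bandwidths. All the stochastic uniformity that is needed comes from integrating one variance bound. The normal limit comes from a direct computation of moments.

AMS Subject Classification: primary 62G07, secondary 60F05

Key words and phrases: asymptotic normality, bandwidth, cross-validation, kernel density estimation, U-statistic.

## 1. INTRODUCTION

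A kernel density estimate depends heavily on its bandwidth, and the bandwidth chosen by cross-validation can change greatly from one sample to the next. Marron (1987) reduced this variability by averaging the cross-validation scores of disjoint subsamples. His main theorem measures the reduction through a normal limit for the minimizer of the averaged score.

A proof of such a theorem has three tasks. It must show that the minimizer lies near its target, that the score equation can be linearized there, and that the linear term is asymptotically normal. Marron sketches how to adapt the arguments of Hall and Marron (1987) for these purposes.

Here the first two tasks are both reduced to a variance bound at a single bandwidth. The random part of the score is the integral of its derivative. With a suitable weight, this controls it on the whole half line and locates the minimizer. The same bound, applied to the second derivative, disposes of the linearization error. The third task is a counting argument in which the number of subsamples needs no special treatment.

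Section 2 defines the method. Section 3 gives the assumptions and the theorem, together with Marron's companion expansion of the optimal bandwidth. Earlier proofs are discussed in Section 4. Complete proofs are in the Appendix.

## 2. THE METHOD

Let $X_1,\dots,X_n$ be independent with density $f$. For a function $A$, write $A_h(x)=A(x/h)/h$ and $R(A)=\int A^2$. The estimator with kernel $K$ and bandwidth $h$ is

$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$

Its risk is $MISE(h)=E\int(\hat f_h-f)^2$, with minimizer $h_{MISE}$. The score of Rudemo (1982) and Bowman (1984) is

$$CV(h)=\int\hat f_h^2-2n^{-1}\sum_{i=1}^n\hat f_{i,h}(X_i),$$

where $\hat f_{i,h}$ is the estimator computed from the $n-1$ observations other than $X_i$. Since $E\hat f_{i,h}(X_i)=E\int\hat f_hf$,

$$E\,CV(h)=MISE(h)-R(f).\tag{2.1}$$

Now let $n=mN$, and divide the indices, independently of the data, into $m$ subsamples of size $N$. Let $CV^*$ be the average of the $m$ subsample scores, and let $MISE^*$ be the risk at sample size $N$. Denote by $\hat h^*_{CV}$ and $h^*_{MISE}$ any minimizers of these functions on $(0,\infty)$. The former is chosen measurably, and may be defined arbitrarily when no minimizer exists. Rescaling to the full sample gives the partitioned cross-validation bandwidth

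$$\hat h_{PCV}=m^{-1/5}\hat h^*_{CV}.$$

## 3. ANALYSIS

The assumptions are those of Marron (1987):

(1) The kernel $K$ is an even probability density of class $C^2$ with compact support.

(2) The derivative $f''$ exists and is integrable and uniformly continuous.

Put $\mu_j=\int u^jK(u)\,du$ and $L(u)=-uK'(u)$, and let

$$\rho=K*(K-L)-(K-L),\qquad C_0=\left[\frac{R(K)}{\mu_2^2R(f'')}\right]^{1/5}.$$

**Theorem 1:** *Assume (1) and (2), and let $m$ depend on $n$ in any way such that $n/m\to\infty$. Then $MISE^*$ has a minimizer for large $n$, $CV^*$ has one with probability tending to one, and*

$$(n/m)^{3/10}m^{1/2}\,(\hat h^*_{CV}-h^*_{MISE})\xrightarrow{d}\mathcal N(0,\sigma^2),\tag{3.1}$$

*where*

$$\sigma^2=\frac{8R(f)R(\rho)}{25R(K)^{7/5}\mu_2^{6/5}R(f'')^{3/5}}.$$

The condition $n/m\to\infty$ is implicit in Marron's statement. His proof applies large sample theory at size $n/m$, and he writes the condition out after his (3.2). Note that $m$ may be fixed or may grow arbitrarily fast relative to $n/m$. The case $m=1$ is ordinary cross-validation.

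The error due to rescaling is described by Marron's second theorem. It is not needed for Theorem 1, but it follows quickly from a formula used in that proof.

**Theorem 2:** *Assume (1) and (2), and suppose that $f^{(4)}$ exists and is uniformly continuous. Then*

$$h_{MISE}=C_0n^{-1/5}+C_1n^{-3/5}+o(n^{-3/5}),\qquad C_1=\frac{R(K)^{3/5}\mu_4R(f''')}{20\mu_2^{11/5}R(f'')^{8/5}}.$$

The 1987 manuscript prints $C_1$ with a minus sign. The positive sign agrees with Barreiro-Ures et al. (2021).

Under the assumptions of both theorems, the relative error of $\hat h_{PCV}$ has a random part of order $n^{-1/10}m^{-2/5}$ and a deterministic part $O(n^{-2/5}m^{2/5})$. Taking $m$ of order $n^{3/8}$ gives Marron's rate $n^{-1/4}$.

## 4. COMPARISON WITH EARLIER PROOFS

Marron's sketch follows Hall and Marron (1987). In that approach the noise in the score is split into two processes by inserting the integrated squared error. Consistency rests on the asymptotic optimality theory of Hall (1983) and Stone (1984). The linearization uses high order moments, a grid of bandwidths and a preliminary rate of convergence. The two processes then need a joint limit theorem, which is obtained by martingale methods.

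A more direct approach, for $m=1$, treats the score as a single U-statistic. Scott and Terrell (1987) do this with four derivatives of $f$, using the central limit theorem of Hall (1984). Savchuk, Hart and Sheather (2008) give a brief outline along the same lines for a related selector, but they assume that the linearization error is negligible (their condition (5)). The finer expansion of Barreiro-Ures et al. (2021) takes the results of Hall and Marron as given.

The proof below also uses a single U-statistic, but it needs none of these results:

* The asymptotic optimality theory is replaced by one weighted integral, (A.8), which covers every $h>0$.
* The moment bounds on increments, the grid and the preliminary rate are replaced by one use of the Cauchy–Schwarz inequality, (A.13).
* The martingale limit theorem, and the checking of its conditions, are replaced by the count (A.11).

Beyond elementary analysis and probability, the proof uses only Plancherel's identity and the method of moments. The latter says that convergence of all moments to those of a normal law implies convergence in distribution to that law (Billingsley 1995, Section 30).

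Bhattacharya and Hart (2016) average the subsample minimizers instead of the scores, and find an additional bias term. Theorem 1 shows that no such term enters the limit law when the scores are averaged. The reason is that (2.1) is exact, so the score equation is exactly centered at $h^*_{MISE}$.

## ACKNOWLEDGEMENT

The theorems are Marron's, and the individual tools are classical. The Fourier form of the risk goes back to Watson and Leadbetter (1963), and the decomposition (A.5) to Hoeffding (1948). Comparing the score with the risk uniformly in $h$ is the strategy of Stone (1984). For the use of multigraphs in limit theorems for U-statistics of this type, see Jammalamadaka and Janson (1986).

Bounding a function by an integral of its derivative is the familiar Sobolev device. Derivatives in the bandwidth also appear in Lee, Ryu, Lee and Jeon (2027), who prove consistency of a multifold cross-validated bandwidth on manifolds. The contribution here is the arrangement of these tools into a short, complete proof.

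## APPENDIX

**Proof of Theorem 1:** Condition on the partition, and write

$$b=N^{-1/5},\qquad M=MISE^*,\qquad h_0=h^*_{MISE},\qquad\hat h=\hat h^*_{CV}.$$

Throughout, $N$ is large, and $c,C$ are positive constants not depending on $m$, $N$ or $h$.

By (2), $f''$ is bounded. So is $f$, because $K*f\le\|K\|_\infty$ and $|K*f-f|\le\mu_2\|f''\|_\infty/2$. Hence $R(f)$ and $R(f'')$ are finite, and both are clearly positive.

The weight to be used is

$$r(h)=\max\{(Nh)^{-1},\,\min(h^4,1)\}.$$

It equals $(Nh)^{-1}$ on $(0,b]$, $h^4$ on $[b,1]$, and $1$ on $[1,\infty)$. In particular $r\ge b^4$, and $r(u)\le r(h)$ whenever $u$ lies between $b$ and $h$.

*Step 1: The risk.* Let $\kappa$ and $\varphi$ be the characteristic functions of $K$ and $f$. Put $q=(1-\kappa)^2$ and $d\nu=|\varphi(\omega)|^2d\omega/2\pi$. By Plancherel's identity, $\int d\nu=R(f)$ and $\int\omega^4d\nu=R(f'')$, and the sum of the integrated variance and squared bias is

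$$M(h)=\frac{R(K)}{Nh}+\int q(h\omega)\,d\nu-\frac1N\int\kappa(h\omega)^2\,d\nu.\tag{A.1}$$

The function $\kappa$ is real and smooth, with bounded derivatives. It is less than $1$ off the origin, vanishes at infinity, and satisfies $1-\kappa(x)\sim\mu_2x^2/2$ as $x\to0$. Therefore

$$q(h\omega)\ge c\min(h^4\omega^4,1)\ge c\min(h^4,1)\min(\omega^4,1).$$

The term subtracted in (A.1) is at most $R(f)b^5\le R(f)\,b\,r(h)$, and $b\to0$. Hence

$$M(h)\ge c\,r(h)\qquad\text{for all }h>0.\tag{A.2}$$

Next, locally uniformly in $t>0$ and together with the first two derivatives in $t$,

$$b^{-4}M(bt)\to Q(t)=R(K)/t+\mu_2^2R(f'')t^4/4.\tag{A.3}$$

Indeed, for $j=0,1,2$, the $j$th derivative of $b^{-4}q(bt\omega)$ is $\omega^4t^{4-j}q_j(bt\omega)$, where $q_j(x)=q^{(j)}(x)/x^{4-j}$. The functions $q_j$ are bounded, with respective limits $\mu_2^2/4$, $\mu_2^2$ and $3\mu_2^2$ at zero, so dominated convergence applies. The last term of (A.1) contributes $O(b)$, as do its derivatives. The function $Q$ has the unique minimizer $C_0$, and $Q''(C_0)=5R(K)/C_0^3$.

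Let $T=\{h:M(h)\le2M(b)\}$. By (A.2) and (A.3), $r\le Cb^4$ on $T$, so $T/b$ lies in a fixed compact subinterval of $(0,\infty)$. Thus $h_0$ exists. Moreover, for any sequence of possibly random bandwidths $h$,

$$M(h)/M(h_0)\xrightarrow{p}1\quad\text{implies}\quad h/b\xrightarrow{p}C_0.\tag{A.4}$$

To see this, note that such $h$ lie in $T$ with probability tending to one. Then (A.3) and $M(h_0)\le M(C_0b)$ give $Q(h/b)\le Q(C_0)+o_p(1)$. In particular $h_0/b\to C_0$.

*Step 2: A variance bound.* Let $\mathcal P$ be the set of unordered pairs of distinct indices in a common subsample. It has $p=n(N-1)/2$ elements. For an even, bounded, compactly supported function $A$, put

$$U_h(A)=\frac1p\sum_{\{i,j\}\in\mathcal P}\big[A_h(X_i-X_j)-EA_h(X_1-X_2)\big].$$

Let $g=A_h*f$, $\bar g=Eg(X_1)$ and $H(x,y)=h[A_h(x-y)-g(x)-g(y)+\bar g]$. Then

$$U_h(A)=\frac2n\sum_{i=1}^n[g(X_i)-\bar g]+\frac1{ph}\sum_{\{i,j\}\in\mathcal P}H(X_i,X_j).\tag{A.5}$$

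Since $H$ is symmetric and $EH(x,X_1)=0$, all the summands are uncorrelated. For the same reason,

$$EH(X_1,X_2)^2\le EA\big((X_1-X_2)/h\big)^2\le h\|f\|_\infty R(A).$$

Suppose now that $\int A=0$. Then $|g|\le Ch^2$ by Taylor's formula, and also $|g|\le\|A\|_\infty/h$. Using the first bound for $h\le1$ and the second for $h>1$,

$$EU_h(A)^2\le\frac{4\|g\|_\infty^2}{n}+\frac{C}{nNh}\le\frac{C\,r(h)}{n(1+h)}\qquad\text{for all }h>0.\tag{A.6}$$

Let $\Delta=CV^*-M+R(f)$ be the noise in the score. Expanding the square in each subsample score and using (2.1) gives

$$\Delta(h)=U_h(G),\qquad G=(1-N^{-1})K*K-2K.$$

Direct differentiation shows that $h^j\partial_h^jG_h=(-1)^j\big((u^jG)^{(j)}\big)_h$ for $j=1,2$. These functions are bounded, locally uniformly in $h$, so the expectation may be differentiated as well:

$$h^j\Delta^{(j)}(h)=(-1)^jU_h\big((u^jG)^{(j)}\big),\qquad j=1,2.\tag{A.7}$$

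The function $(u^jG)^{(j)}$ is a combination, with bounded coefficients, of $(u^jK)^{(j)}$ and $(u^j(K*K))^{(j)}$. These are fixed, even, bounded, compactly supported functions with integral zero. So the bound (A.6) holds for both $h\Delta'(h)$ and $h^2\Delta''(h)$.

*Step 3: Location of the minimizer.* Define

$$Y=\int_0^\infty\frac{|\Delta'(u)|}{r(u)}\,du.\tag{A.8}$$

By Step 2, the integrand has mean at most $Cu^{-1}[n(1+u)r(u)]^{-1/2}$. Hence

$$EY\le\frac C{\sqrt n}\left[\int_0^b\sqrt{N/u}\,du+\int_b^1u^{-3}du+\int_1^\infty u^{-3/2}du\right]\le\frac{C}{b^2\sqrt n}=\frac{C}{m^{1/2}N^{1/10}}\to0.$$

Since $r(u)\le r(h)$ for $u$ between $b$ and $h$, (A.2) gives, for all $h>0$ at once,

$$|\Delta(h)-\Delta(b)|\le Y\,r(h)\le\varepsilon M(h),\qquad\text{where }\varepsilon=Y/c\xrightarrow{p}0.$$

The function $F=M+\Delta-\Delta(b)$ therefore satisfies

$$(1-\varepsilon)M\le F\le(1+\varepsilon)M,$$

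and it differs from $CV^*$ by a quantity not depending on $h$.

Suppose $\varepsilon\le1/2$. Outside the compact set $T$, $F>M(b)=F(b)$, so $\hat h$ exists. Also $F(\hat h)\le F(h_0)$, so

$$1\le M(\hat h)/M(h_0)\le(1+\varepsilon)/(1-\varepsilon).$$

By (A.4),

$$\hat h/b\xrightarrow{p}C_0.\tag{A.9}$$

*Step 4: The normal limit at $h_0$.* In this step take $h=h_0$ and $A=\rho$ in (A.5). The claim is that

$$\sqrt{ph}\;U_h(\rho)\xrightarrow{d}\mathcal N(0,\tau^2),\qquad\tau^2=R(\rho)R(f).\tag{A.10}$$

Since $K-L=(uK)'$ has integral zero, $\int\rho=0$ and $\int u^2\rho=\mu_2\int(K-L)=0$. As $\rho$ is even and $f''$ is uniformly continuous, Taylor's formula gives $\|g\|_\infty=o(h^2)$. After multiplication by $\sqrt{ph}$, the first term of (A.5) thus has variance $o(Nh^5)=o(1)$. It remains to treat

$$W=(ph)^{-1/2}\sum_{\{i,j\}\in\mathcal P}H(X_i,X_j).$$

Here $H(x,y)=\rho((x-y)/h)+O(h^3)$ uniformly. Also, $X_1-X_2$ has a continuous density whose value at zero is $R(f)$. Consequently

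$$|H|\le C,\qquad\sup_xE|H(x,X_1)|\le Ch,\qquad h^{-1}EH(X_1,X_2)^2\to\tau^2.$$

Fix $k\ge1$, and expand $EW^k$ as a sum over sequences of $k$ pairs from $\mathcal P$. Regard a sequence as a multigraph with $k$ edges, whose vertices are the indices that occur. Say it has $v$ vertices and $s$ components.

If some vertex has degree one, the term vanishes, because $EH(x,X_1)=0$. Otherwise $v\le k$, and every component has at least two edges, so $s\le k/2$. In that case choose a spanning tree in each component, bound the factors on the other edges by $C$, and integrate out leaves one at a time. This bounds the expected product by $C_kh^{v-s}$ in absolute value.

Each component lies in one subsample, so at most $C_km^sN^v$ sequences have given values of $v$ and $s$. Since $p\ge mN^2/4$, their total contribution to $EW^k$ is at most a constant times

$$\frac{m^sN^vh^{v-s}}{(mN^2h)^{k/2}}=(Nh)^{v-k}\Big(\frac hm\Big)^{k/2-s}.\tag{A.11}$$

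Now $Nh\to\infty$ and $h\to0$, so this tends to zero unless $s=k/2$. In particular the odd moments tend to zero.

If $s=k/2$, the multigraph consists of $k/2$ disjoint doubled edges. There are $(k-1)!!$ ways to match the $k$ positions. There are then $(1+o(1))p^{k/2}$ ways to assign disjoint pairs to them, because a pair meets fewer than $2N=o(p)$ pairs. Each such product has expectation $[EH(X_1,X_2)^2]^{k/2}$. Thus $EW^k\to(k-1)!!\,\tau^k$ for even $k$, and (A.10) follows by the method of moments.

*Step 5: Linearization.* Since $M'(h_0)=0$, with probability tending to one,

$$0=CV^{*\prime}(\hat h)=M''(\tilde h)(\hat h-h_0)+\Delta'(h_0)+\int_{h_0}^{\hat h}\Delta''(u)\,du\tag{A.12}$$

for some $\tilde h$ between $h_0$ and $\hat h$. By (A.3) and (A.9),

$$b^{-2}M''(\tilde h)\xrightarrow{p}5R(K)/C_0^3.$$

On $J=[C_0b/2,\,2C_0b]$, Step 2 gives $E\Delta''(u)^2\le C/n$. With probability tending to one, $J$ contains $h_0$ and $\hat h$, and then

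$$\Big|\int_{h_0}^{\hat h}\Delta''\Big|^2\le|\hat h-h_0|\int_J(\Delta'')^2=o_p(b)\,O_p(b/n).\tag{A.13}$$

So the last term of (A.12) is $o_p(b/\sqrt n)$.

The identity $u\,(K*K)=2K*(uK)$ gives $(uG)'=2\rho-2N^{-1}K*(K-L)$. By (A.7) and (A.6),

$$\Delta'(h_0)=-2h_0^{-1}U_{h_0}(\rho)+O_p\big(N^{-1}b/\sqrt n\big).$$

Since $4n/(b^2ph_0^3)\to8/C_0^3$, it follows from (A.10) that

$$(\sqrt n/b)\,\Delta'(h_0)\xrightarrow{d}\mathcal N(0,\,8\tau^2/C_0^3).$$

Multiplying (A.12) by $\sqrt n/b$ and applying Slutsky's lemma yields

$$b\sqrt n\,(\hat h-h_0)\xrightarrow{d}\mathcal N\Big(0,\ \frac{8\tau^2C_0^3}{25R(K)^2}\Big).$$

Here $b\sqrt n=(n/m)^{3/10}m^{1/2}$, and the variance equals $\sigma^2$. This is (3.1). ∎

**Proof of Theorem 2:** The function $f^{(4)}$ is bounded, since by uniform continuity it is within a constant of $K*K*f^{(4)}=K''*K''*f$. Taylor's formula then shows that $f'''$ is bounded. By (2), $f''$ vanishes at infinity, so integration by parts gives

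$$\int\omega^6d\nu=R(f''')=-\int f''f^{(4)}<\infty.$$

Take $m=1$ in Step 1, so that $h_0=h_{MISE}\sim C_0b$ with $b=n^{-1/5}$. From the series $1-\kappa(x)=\mu_2x^2/2-\mu_4x^4/24+\cdots$, the bounded function $[xq'(x)-\mu_2^2x^4]/x^6$ tends to $-\mu_2\mu_4/4$ at zero. Also $|x(\kappa^2)'(x)|\le2\mu_2x^2$. Differentiating (A.1) and using dominated convergence,

$$0=h_0M'(h_0)=-\frac{R(K)}{nh_0}+\mu_2^2R(f'')h_0^4-\frac{\mu_2\mu_4}4R(f''')h_0^6+o(h_0^6)+O(h_0^2/n).$$

The last term is $O(b^7)$. With $\lambda=\mu_4R(f''')/(4\mu_2R(f''))$, the equation becomes

$$(C_0b)^5=h_0^5\,[1-\lambda C_0^2b^2+o(b^2)].$$

Taking fifth roots gives $h_0=C_0b+(\lambda C_0^3/5)b^3+o(b^3)$, and $\lambda C_0^3/5=C_1$. ∎
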